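# Who Speaks First: Minimax Cross-Covariance Estimation Across Privacy Barriers under Unlimited Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Several servers hold different features of the same $n$ individuals, and each must keep its own records differentially private. We determine how accurately the covariances between servers can be estimated when there is no limit on interaction. Consider two servers with $p$ and $q$ Gaussian features and budgets ordered so that $\varepsilon_1^2/p\ge\varepsilon_2^2/q$. Up to universal constants, the minimax squared Frobenius risk is
$$\Big(\frac{p^2q}{n\varepsilon_1^2}+\frac{p^3q^2}{n^2\varepsilon_1^2\varepsilon_2^2}\Big)\wedge p\wedge q .$$
For sub-Gaussian data and any number of servers, with arbitrary dimensions and budgets, we find the rate up to logarithmic factors. It is attained when each server speaks once, in decreasing order of budget per feature. The cubic term cannot be obtained by bounding the Fisher information of the transcript. We prove it by applying a score identity to a Bayes denoiser in place of the estimator. The same bound closes a polynomial gap between the known upper and lower bounds for private vertical linear regression.

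## 1 Introduction

In vertical federated learning, the features of each individual are divided among institutions that cannot pool them. Each institution can study its own features. The purpose of collaborating is to learn how features held in different places vary together.

Chakraborty et al. [2025] studied this problem under server-level differential privacy (DP), for two servers with one feature each. With one-way interaction they obtained the rate $1/(n(\varepsilon_1\vee\varepsilon_2)^2)+1/(n^2\varepsilon_1^2\varepsilon_2^2)$, attained when the less private server speaks first. They left open the case of several features per server. Auddy et al. [2026] then treated linear regression with two blocks of covariates, for protocols that exchange two messages about each fresh block of records. When the budgets are very unequal, their upper bound contains a term cubic in the dimension, whereas their lower bound is quadratic.

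These results leave three questions. Is the cubic cost real? Can longer conversations about the same records improve the rates? What happens with many servers? We answer all three for cross-covariance estimation.

There are $K\ge2$ servers and $n$ i.i.d. records $(X_i^{(1)},\dots,X_i^{(K)})$. Server $k$ holds $X_i^{(k)}\in\mathbb R^{d_k}$ for $1\le i\le n$. A *protocol* consists of a public random seed followed by any finite number of public messages, with values in standard Borel spaces. The history determines the next speaker, whose message is a randomized function of the history and its own data. Let $T$ be the full transcript, including the seed. We require
$$\mathbb P(T\in E\mid \mathbf x)\le e^{\varepsilon_k}\,\mathbb P(T\in E\mid \mathbf x')+\delta_k$$
for every event $E$, whenever $\mathbf x$ and $\mathbf x'$ differ in one record at server $k$. Let $\mathrm{FI}$, for fully interactive, be the class of estimators computed from such transcripts. It contains the protocol classes of both papers above.

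### 1.1 Main results

Throughout, $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. We assume
$$0<\varepsilon_k\le1,\qquad 0\le\delta_k<1,\qquad \delta_k\{d_k+\log(1/\delta_k)\}\le\varepsilon_k^2. \tag{1}$$
The last condition includes $\delta_k=0$ and has the form used by Auddy et al. [2026]. Define the *budget per feature* $a_k=n\varepsilon_k^2/d_k$, and label the servers so that
$$a_1\ge a_2\ge\dots\ge a_K .$$

#### 1.1.1 Two servers

Write $X_i\in\mathbb R^p$ and $Y_i\in\mathbb R^q$ for the two blocks. For $C\in\mathbb R^{p\times q}$ with $\|C\|_{\rm op}\le1$, let $P_C$ be the centered Gaussian law with $\operatorname{Cov}(X)=I_p$, $\operatorname{Cov}(Y)=I_q$ and $\mathbb E XY^\top=C$.

**Theorem 1.1.** *For all $n,p,q\ge1$ and all budgets satisfying (1) and $\varepsilon_1^2/p\ge\varepsilon_2^2/q$,*
$$\inf_{\widehat C\in\mathrm{FI}}\ \sup_{\|C\|_{\rm op}\le1}\mathbb E_C\|\widehat C-C\|_F^2\ \asymp\ \Big(\frac{p^2q}{n\varepsilon_1^2}+\frac{p^3q^2}{n^2\varepsilon_1^2\varepsilon_2^2}\Big)\wedge p\wedge q. \tag{2}$$
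*The rate is attained with $\delta_1=\delta_2=0$ by one message from server 1 followed by one from server 2.*

The expression in parentheses factors as
$$\frac{p}{\varepsilon_1^2}\times\Big(\frac{pq}{n}+\frac{(pq)^2}{n^2\varepsilon_2^2}\Big).$$
The first factor is the usual price of local privacy in dimension $p$ [Duchi et al., 2018]. The second is the usual central privacy rate for $pq$ parameters [Cai et al., 2021]. Thus the two costs multiply, and no amount of interaction avoids this.

For $p=q=1$ we recover the rate of Chakraborty et al. [2025], now for unlimited rounds and without their local regularity assumption on the Fisher information. In higher dimensions, a server with a stricter budget may be the right one to speak first, if it holds fewer features.

#### 1.1.2 Any number of servers

Let $\mathcal P$ be the class of laws of a full record $X$ such that $\mathbb E e^{\langle v,X\rangle}\le e^{\|v\|^2}$ for all $v$. These laws are centered, and the covariances within each server are unknown. Put $\Sigma_{lk}=\mathbb E X^{(l)}X^{(k)\top}$ and
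$$\mathfrak M=\inf_{\widehat\Sigma\in\mathrm{FI}}\ \sup_{P\in\mathcal P}\ \mathbb E\sum_{l<k}\|\widehat\Sigma_{lk}-\Sigma_{lk}\|_F^2 .$$
For a set $A$ of servers, define
$$\Phi(A)=\sum_{k\in A}d_k\Bigg[\sum_{l\in A,\,l<k}\frac{d_l}{a_l}+\frac1{a_k}\Bigg(\sum_{l\in A,\,l<k}\frac{d_l}{\sqrt{a_l}}\Bigg)^2\Bigg],\qquad \mathcal R=\min_A\Big\{\Phi(A)+\sum_{k\notin A}d_k\Big\}. \tag{3}$$

**Theorem 1.2.** *Assume (1) and $\delta:=\min_k\delta_k>0$. Then*
$$\frac{\mathcal R}{\{K\wedge\log(3/\delta)\}^{3}}\ \lesssim\ \mathfrak M\ \lesssim\ \log^3(2n)\log^2(3/\delta)\,\mathcal R .$$
*The upper bound is attained when the servers in a minimizing set $A$ speak once each, in decreasing order of $a_k$, and the others stay silent.*

The gap between the bounds is polylogarithmic in $n$ and $1/\delta$, uniformly in the dimensions and the number of servers. For $K=2$, $\mathcal R$ equals the right side of (2).

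#### 1.1.3 Two consequences

In the regression problem of Auddy et al. [2026], server 1 holds a response $Y$ and covariates $X\in\mathbb R^{d_X}$, and server 2 holds covariates $Z\in\mathbb R^{d_Z}$. The model is $Y=X^\top\beta_X+Z^\top\beta_Z+\text{noise}$, with $\|\beta_X\|,\|\beta_Z\|\le1$. The covariance of $(X,Z)$ has eigenvalues in $[c_1,c_2]$, where $0<c_1<1<c_2$. The noise is independent of the covariates and has standard deviation in $[\sigma_{\min},\sigma_{\max}]$.

With $B_k=n\varepsilon_k^2$, their Theorem 3.2 attains the squared error $1\wedge H_0\wedge H_1\wedge H_2$ up to logarithmic factors, where
$$H_0=\frac{d_X}{B_2}+\frac{d_Z}{B_1}+\frac{d_X^2+d_Z^2}{B_1B_2},\quad H_1=\frac{d_X^2+d_Z}{B_1}+\frac{d_X^3+d_Z^2}{B_1B_2},\quad H_2=\frac{d_X+d_Z^2}{B_2}+\frac{d_X^2+d_Z^3}{B_1B_2}.$$

**Corollary 1.3.** *Suppose $0<\sigma_{\min}<\sigma_{\max}$ and (1) holds with $d_1=d_X$ and $d_2=d_Z$. Over the centered Gaussian laws in this model,*
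$$\inf_{\widehat\beta\in\mathrm{FI}}\sup\mathbb E\|\widehat\beta-\beta\|^2\ \ge\ c\,(1\wedge H_0\wedge H_1\wedge H_2),$$
*where $c>0$ depends only on $c_1,c_2,\sigma_{\min},\sigma_{\max}$.*

Their algorithms are therefore optimal up to logarithms in every regime, even among unrestricted protocols. For example, take $d_X=d_Z=d\le n^{1/3}$, $\varepsilon_1\asymp1$ and $\varepsilon_2=n^{-1/2}$. Their lower bound is of order $d^2/n$, and ours is of order $d^3/n$.

**Corollary 1.4.** *For $K=2$, under the assumptions of Theorem 1.2, the minimax value of $\mathbb E\|\widehat\Sigma_{12}-\Sigma_{12}\|_{\rm op}^2$ over $\mathcal P$ is of order $\mathcal R/(p\wedge q)$, up to the factor $\log^3(2n)\log^2(3/\delta)$.*

Lower bounds for interactive two-party DP go back to McGregor et al. [2010], who considered inner products of bit vectors. Amorino and Gloter [2023] study the more restrictive componentwise local model. Under communication constraints, Hadar et al. [2019] treat a scalar correlation with unlimited interaction, and Rahmani et al. [2025] treat covariance matrices. A recent preprint [arXiv:2612.20070] gives tight bounds for private covariance estimation with two servers. Its lower bound applies a conditional strong data processing inequality to the servers' local messages. We know of no earlier lower bound containing the cubic term of (2).

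Our proof of the first term of (2) adapts two devices from Hadar et al. [2019]: tensorization of interactive protocols, and shifting the correlation with public randomness. The main new ingredient is Lemma 3, which gives the second term. It belongs to the family of fingerprinting and score attack arguments [Bun et al., 2014, Cai et al., 2021, 2023], which correlate the estimation error with the score.

The difficulty in our setting is that server 1 can choose adaptively which directions of its data to describe, and these directions may align with the estimation error. We therefore replace the error by the Bayes estimate of an artificial Gaussian noise added to the parameter. This matrix cannot align with any direction that server 1 chooses. Gaussian side channels are used for a related purpose in stochastic localization [El Alaoui and Montanari, 2022].

Section 2 gives the estimators, Section 3 the lower bounds, and Section 4 a discussion. All proofs are in Appendix A.

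## 2 Estimation methods

### 2.1 Two servers with Gaussian data

Let $\kappa=\tanh(\varepsilon_1/2)$. For each $i$, server 1 independently draws $u_i$ uniform on the unit sphere of $\mathbb R^p$, $g_i\sim N(0,1)$, and a random sign $s_i$ with mean $\kappa$. It publishes
$$\widetilde X_i=s_i\operatorname{sign}(u_i^\top X_i+g_i)\,u_i .$$
This is a smoothed form of the mechanism of Duchi et al. [2018]. For nonzero $D\in\mathbb R^{p\times q}$, server 2 can compute
$$\widehat\psi(D)=\frac1n\sum_{i=1}^n\operatorname{sign}(\widetilde X_i^\top DY_i).$$
By the arcsine formula for Gaussian signs, its mean under $P_C$ is
$$\psi_C(D)=\frac{2\kappa}{\pi}\,\mathbb E_u\arcsin\Big(\frac{u^\top CD^\top u}{\sqrt2\,\|D^\top u\|}\Big). \tag{4}$$
Let $\ell(M)=\sup_D|\widehat\psi(D)-\psi_M(D)|$, where $D$ ranges over nonzero matrices with rational entries. Server 2 publishes a draw $\widehat C$ from the density proportional to
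$$\exp\{-n\varepsilon_2\,\ell(M)/4\}\,\mathbb 1\{\|M\|_{\rm op}\le1\}.$$
This is the exponential mechanism [McSherry and Talwar, 2007] with a minimum distance score, in the spirit of Bun et al. [2019].

### 2.2 Any number of servers with sub-Gaussian data

Fix a minimizer $A$ in (3), and estimate by zero every block that involves a server outside $A$. Let $[\cdot]_\lambda$ clip each coordinate to $[-\lambda,\lambda]$, and set
$$\lambda=4\sqrt{\log(2n)},\qquad \Lambda=32\lambda^2\log(3/\delta),\qquad \omega_k^2=\Lambda n/a_k .$$
The servers in $A$ speak in order. The message of server $k$ has two parts.

1. For later servers, it publishes $\widetilde X_i^{(k)}=[X_i^{(k)}]_\lambda+N(0,\omega_k^2I)$ for every $i$.
2. For each $l\in A$ with $l<k$, it publishes
$$\widehat\Sigma_{lk}=\frac1n\sum_{i=1}^n\widetilde X_i^{(l)}[X_i^{(k)}]_\lambda^\top+\frac{\omega_kb_k}{n\,a_l^{1/4}}N_{lk},\qquad b_k^2=\max_i\sum_{l\in A,\,l<k}\sqrt{a_l}\,\|\widetilde X_i^{(l)}\|^2,$$
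where $N_{lk}$ has independent standard normal entries.

For two servers, this follows the communication pattern of Chakraborty et al. [2025] and Auddy et al. [2026]. The weights $a_l^{1/4}$ divide the budget of server $k$ among its predecessors.

**Theorem 2.1.** *The following hold.*

1. *The protocol of Section 2.1 is private with $\delta_1=\delta_2=0$. Under every $P_C$, its risk is at most a constant times the right side of (2).*
2. *The protocol of Section 2.2 is $(\varepsilon_k,\delta_k)$-DP for each server $k$. Under every $P\in\mathcal P$, its risk is at most a constant times $\log^3(2n)\log^2(3/\delta)\,\mathcal R$.*

## 3 Minimax lower bounds

We prove a bound for two coalitions of servers, from which both main lower bounds follow. Fix disjoint nonempty sets of servers $I$ and $I'$, and put
$$p=\sum_{k\in I}d_k,\qquad q=\sum_{k\in I'}d_k,\qquad B_1=n\sum_{k\in I}\varepsilon_k^2,\qquad B_2=n\sum_{k\in I'}\varepsilon_k^2 .$$
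Let $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^{n\times q}$ be the data of the two coalitions, with rows $(X_i,Y_i)\sim P_C$. Give all remaining servers independent standard Gaussian data, which we regard as private randomness of the first coalition. These laws belong to $\mathcal P$.

Each message depends on the history and on only one of $\mathbf X$ and $\mathbf Y$. Induction on the messages gives the standard rectangle property:
$$\text{under }P_0,\quad \mathbf X\text{ and }\mathbf Y\text{ are conditionally independent given }T. \tag{5}$$
Privacy enters only through the next lemma, a vector version of Lemma 5 of Chakraborty et al. [2025].

**Lemma 1.** *Let $\xi\sim N(0,I_d)$. Suppose that $\mathbb P(T\in E\mid\xi=z)\le e^\varepsilon\mathbb P(T\in E\mid\xi=z')+\delta$ for all $z,z',E$. If $\varepsilon\le1$ and $\delta\{d+\log(1/\delta)\}\le\varepsilon^2$ with $0\le\delta<1$, then*
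$$\mathbb E\|\mathbb E(\xi\mid T)\|^2\le36\varepsilon^2 .$$

### 3.1 Fisher information under unlimited interaction

Let $I_F(T;C)$ be the $pq\times pq$ Fisher information matrix of the transcript.

**Lemma 2.** *For every protocol and every $C$ with $\|C\|_{\rm op}\le1/2$,*
$$\operatorname{tr}I_F(T;C)\le144\,(qB_1+pB_2).$$

With the Van Trees inequality, this gives the first term of (2).

**Remark 3.1.** No improvement of Lemma 2 can give the second term. Take two servers with $B_2\le1$. Let the public seed choose one feature at each server, and run the scalar sign protocol of Chakraborty et al. [2025] on that pair. By the Cramér–Rao inequality, $I_F(T;0)$ is a multiple of the identity with trace $\gtrsim B_1B_2$. A uniform bound on Fisher information therefore yields at best the order $p^2q^2/(B_1B_2)$, which is too small by a factor of $p$.

### 3.2 A denoising inequality

For a prior density $\pi$ on $\mathbb R^{p\times q}$, write $J(\pi)=\int\|\nabla\pi\|_F^2/\pi$.

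**Lemma 3.** *Let $\pi$ be a Lipschitz density supported on $\{\|\theta\|_{\rm op}\le1/2\}$, with $J(\pi)<\infty$. Draw $\Theta\sim\pi$, and draw the records from $P_{\Theta/\sqrt2}$. For any protocol, let $\mathcal E=\mathbb E\|\Theta-\mathbb E(\Theta\mid T)\|_F^2$. Then, for every $\sigma>0$,*
$$pq-\frac{\mathcal E}{\sigma^2}\ \le\ \sigma\sqrt{pq\,J(\pi)}+42\,\sigma\sqrt{qB_1B_2}+24B_2 . \tag{6}$$

When $B_2$ is small compared with $pq$, inequality (6) acts as a Van Trees inequality in which the information of the transcript is replaced by $B_1B_2/p$. This supplies the missing factor.

**Theorem 3.1.** *Assume (1) and $B_1/p\ge B_2/q$. For every $0<r\le1/2$,*
$$\inf_{\widehat C\in\mathrm{FI}}\ \sup_{\|C\|_{\rm op}\le r}\mathbb E_C\|\widehat C-C\|_F^2\ \gtrsim\ \Big(\frac{p^2q}{B_1}+\frac{p^3q^2}{B_1B_2}\Big)\wedge r^2(p\wedge q).$$

### 3.3 From two coalitions to many servers

Grouping servers with comparable budgets per feature gives the general bound.

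**Theorem 3.2.** *Assume (1), and let $L=K\wedge\{1+\log_2(a_1/a_K)\}$. Then $\mathfrak M\gtrsim\mathcal R/L^3$.*

## 4 Discussion

For estimating all covariances across privacy barriers, one pass through the servers is rate optimal, up to constants in Theorem 1.1 and logarithms in Theorem 1.2. A server with a large budget per feature publishes noisy records. A server with a small one computes on those records and privatizes only its answer.

Two questions remain. The estimator of Section 2.1 has no logarithmic loss, but we do not give an efficient implementation of it. We also do not know which logarithms in Theorem 1.2 are necessary. Our lower bounds concern information-theoretic privacy against an observer of the whole transcript, so they do not apply to protocols that rely on cryptographic assumptions or a trusted party.

## A Proofs

*Proof of Theorem 1.1.* Combine part 1 of Theorem 2.1 with Theorem 3.1 for $I=\{1\}$, $I'=\{2\}$ and $r=1/2$. ∎

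*Proof of Theorem 1.2.* By (1), $n\delta\le a_k\le n$ for every $k$. Hence $L\lesssim K\wedge\log(3/\delta)$. Combine part 2 of Theorem 2.1 with Theorem 3.2. ∎

### A.1 Proofs of upper bound results

*Proof of Theorem 2.1.*

**Part 1.** Given $u_i$ and $g_i$, server 1 uses randomized response with odds $e^{\varepsilon_1}$, so its message is $\varepsilon_1$-DP. Changing one $Y_i$ changes $\ell$ by at most $2/n$, so the second message is $\varepsilon_2$-DP.

Put $\eta=\kappa/\sqrt p$. We claim that, for $M,M'$ in the operator norm unit ball,
$$\frac\eta4\|M-M'\|_F\le\sup_D|\psi_M(D)-\psi_{M'}(D)|\le\eta\|M-M'\|_F. \tag{7}$$
The argument of the arcsine in (4) has absolute value at most $1/\sqrt2$. On that range its derivative lies in $[1,\sqrt2]$. Let $\Delta=M-M'\neq0$. The upper bound in (7) follows from $\mathbb E\|\Delta^\top u\|^2=\|\Delta\|_F^2/p$.

For the lower bound take $D=\Delta$, which is allowed because (4) is continuous in $D\ne0$. For almost every $u$, the two arguments of the arcsine differ by $\|\Delta^\top u\|/\sqrt2\ge0$. Since $\mathbb E\|\Delta^\top u\|^4\le3\|\Delta\|_F^4/p^2$, Hölder's inequality gives
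$$\psi_M(\Delta)-\psi_{M'}(\Delta)\ge\frac{\sqrt2\kappa}{\pi}\,\mathbb E\|\Delta^\top u\|\ge\frac{\sqrt2\kappa}{\pi\sqrt{3p}}\|\Delta\|_F\ge\frac\eta4\|\Delta\|_F .$$

Let $\ell_0=\ell(C)$ at the true $C$. This is the uniform deviation of an empirical measure over halfspaces of $\mathbb R^{pq}$, evaluated at the i.i.d. points $\widetilde X_iY_i^\top$. The VC bound [Vershynin, 2018, Theorem 8.3.23] and the bounded differences inequality give $\mathbb E\ell_0^2\lesssim pq/n$.

The map $M\mapsto M'=C+(M-C)/8$ sends the unit ball into itself and has Jacobian $8^{-pq}$. By (7),
$$\ell(M)-\ell(M')\ge\frac\eta8\|M-C\|_F-2\ell_0 .$$
Changing variables from $M$ to $M'$ therefore gives, conditionally on the data and the first message,
$$\mathbb E\exp\Big\{\frac{n\varepsilon_2}{4}\Big(\frac\eta8\|\widehat C-C\|_F-2\ell_0\Big)\Big\}\le8^{pq}.$$
The exponent exceeds $pq\log8+t$ with probability at most $e^{-t}$. Since $\kappa\asymp\varepsilon_1$,
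$$\mathbb E\|\widehat C-C\|_F^2\lesssim\frac1{\eta^2}\Big(\mathbb E\ell_0^2+\frac{p^2q^2}{n^2\varepsilon_2^2}\Big)\lesssim\frac{p^2q}{n\varepsilon_1^2}+\frac{p^3q^2}{n^2\varepsilon_1^2\varepsilon_2^2}.$$
Finally, $\|\widehat C-C\|_F^2\le4(p\wedge q)$ always holds.

**Part 2.** The first release of server $k$ has Euclidean sensitivity at most $2\lambda\sqrt{d_k}$. For the second, multiply block $l$ by $a_l^{1/4}$ and stack the blocks. Given the history, which determines $b_k$, the stacked statistic has sensitivity at most $2\lambda\sqrt{d_k}\,b_k/n$. Its noise has standard deviation $\omega_kb_k/n$.

By the Gaussian mechanism [Dwork and Roth, 2014, Theorem A.1], each release is $(\varepsilon_k/2,\delta/2)$-DP. With the other servers' data fixed, later messages are post-processing. This proves privacy.

The covariance matrix of any $P\in\mathcal P$ has operator norm at most 2. The blocks estimated by zero therefore contribute at most $4\sum_{k\notin A}d_k$.

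Each coordinate is clipped with probability at most $2e^{-\lambda^2/4}=2(2n)^{-4}$. By Cauchy–Schwarz, each entry of the average in $\widehat\Sigma_{lk}$ has bias $O(1/n)$. Its variance is $O(\omega_l^2/n)=O(\Lambda/a_l)$. As $a_l\le n$, the average contributes $O(\Lambda d_kd_l/a_l)$ to the risk of that block.

Bounding the maximum in $b_k^2$ one coordinate at a time, and using $\omega_l\ge\lambda$, gives
$$\mathbb Eb_k^2\lesssim\log(2n)\sum_l\sqrt{a_l}\,d_l\,\omega_l^2=\log(2n)\,\Lambda n\sum_l\frac{d_l}{\sqrt{a_l}},$$
where the sums run over $l\in A$ with $l<k$. The noise added in the second release thus contributes
$$\frac{d_k\omega_k^2\,\mathbb Eb_k^2}{n^2}\sum_l\frac{d_l}{\sqrt{a_l}}\ \lesssim\ \log(2n)\,\Lambda^2\,\frac{d_k}{a_k}\Big(\sum_l\frac{d_l}{\sqrt{a_l}}\Big)^2 .$$
Summing over $k\in A$ proves the claim. ∎

### A.2 Proofs of lower bound results

*Proof of Theorem 3.1.*

**Step 1. The prior.** Let $\tau=r/\{4(\sqrt p+\sqrt q)\}$, and let $\phi_\tau$ be the density of a $p\times q$ matrix with independent $N(0,\tau^2)$ entries. Take $\pi\propto\chi^2\phi_\tau$, where
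$$\chi(\theta)=1\wedge(2-2\|\theta\|_{\rm op}/r)_+ .$$
This density is Lipschitz and supported on $\{\|\theta\|_{\rm op}\le r\}$. Under $\phi_\tau$, the expected operator norm is at most $\tau(\sqrt p+\sqrt q)=r/4$. By Markov's inequality, the normalizing constant is at least $1/2$. Since $\|\nabla\chi\|_F\le2/r$,
$$J(\pi)\le2\int\Big\|2\nabla\chi-\frac{\chi\theta}{\tau^2}\Big\|_F^2\phi_\tau\le4\Big(\frac{16}{r^2}+\frac{pq}{\tau^2}\Big)\lesssim\frac{pq(p\vee q)}{r^2}.$$
In particular, $p^2q^2/J(\pi)\gtrsim r^2(p\wedge q)$.

Fix a protocol and define $\mathcal E$ as in Lemma 3. Every estimator of $C=\Theta/\sqrt2$ based on this protocol has maximal risk at least $\mathcal E/2$.

**Step 2. The first term.** Apply the multivariate Van Trees inequality [Gill and Levit, 1995]. By Lemma 2 and $pB_2\le qB_1$,
$$\mathcal E\ge\frac{p^2q^2}{J(\pi)+\frac12\mathbb E\operatorname{tr}I_F(T;\Theta/\sqrt2)}\gtrsim\frac{p^2q}{B_1}\wedge r^2(p\wedge q). \tag{8}$$
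If $B_2>pq/96$, then $p^3q^2/(B_1B_2)\le96\,p^2q/B_1$, and (8) proves the theorem.

**Step 3. The second term.** Suppose $B_2\le pq/96$. Apply Lemma 3 with $\sigma^2=2\mathcal E/(pq)$, which is positive by (8). This gives
$$\frac{pq}4\le\sqrt{2\mathcal E}\,\Big(\sqrt{J(\pi)}+42\sqrt{B_1B_2/p}\Big).$$
Hence $\mathcal E\gtrsim\{p^3q^2/(B_1B_2)\}\wedge r^2(p\wedge q)$. Together with (8), this proves the theorem. ∎

*Proof of Theorem 3.2.* For a set of servers $I$, put $d_I=\sum_{k\in I}d_k$ and $a_I=\sum_{k\in I}d_ka_k/d_I$. If every server in $I$ precedes every server in $I'$, then $a_I\ge a_{I'}$. Theorem 3.1 then gives
$$\mathfrak M\gtrsim F(I,I')\wedge d_I\wedge d_{I'},\qquad F(I,I')=\frac{d_Id_{I'}}{a_I}+\frac{d_I^2d_{I'}}{a_Ia_{I'}}. \tag{9}$$

**Step 1. A short list of coalitions.** Partition the servers into at most $L$ consecutive classes $I_1,I_2,\dots$, such that $a_k$ varies by at most a factor of 2 within each class. In each class $I$, choose a weighted median server. The set $I^-$ of servers before it in the class, and the set $I^+$ of servers after it, each have total dimension at most $d_I/2$.

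List all pairs $(I_s,I_t)$ with $s<t$. For each class $I$, also list $(I^-,I\setminus I^-)$ and $(I\setminus I^+,I^+)$, omitting pairs with an empty member. There are at most $2L^2$ pairs.

**Step 2. Choosing $A$.** Call a listed pair *saturated* if $F(I,I')>d_I\wedge d_{I'}$. For each saturated pair, discard the member of smaller dimension. For a pair within a class, take this member to be $I^-$ or $I^+$. Let $A$ consist of the servers that are never discarded.

By (9), $\sum_{k\notin A}d_k\lesssim L^2\mathfrak M$, and every unsaturated pair has $F\lesssim\mathfrak M$.

**Step 3. Bounding $\Phi(A)$.** Let $\Phi_{st}$ be the expression for $\Phi(A)$ with $l$ restricted to $I_s$ and $k$ restricted to $I_t$. Cauchy–Schwarz gives $\Phi(A)\le L\sum_{s\le t}\Phi_{st}$.

For $s<t$, $\Phi_{st}$ vanishes if $(I_s,I_t)$ is saturated. Otherwise $\Phi_{st}\lesssim F(I_s,I_t)\lesssim\mathfrak M$.

For $s=t$, write $I=I_s$. The terms with $k\notin I^+$ involve only $l\in I^-$. They vanish if $I^-$ is empty or its pair is saturated. Otherwise, since $d_{I\setminus I^-}\ge d_I/2$, their sum is at most a constant times
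$$\frac{d_Id_{I^-}}{a_I}+\frac{d_Id_{I^-}^2}{a_I^2}\lesssim F(I^-,I\setminus I^-)\lesssim\mathfrak M .$$
In the same way, the terms with $k\in I^+$ either vanish or have sum at most a constant times
$$\frac{d_{I^+}d_I}{a_I}+\frac{d_{I^+}d_I^2}{a_I^2}\lesssim F(I\setminus I^+,I^+)\lesssim\mathfrak M .$$
Thus $\Phi(A)\lesssim L^3\mathfrak M$, and so $\mathcal R\lesssim L^3\mathfrak M$. ∎

### A.3 Proofs of lemmas

*Proof of Lemma 1.* Let $P$ be the joint law of $(\xi,T)$, and let $Q$ be the product of its marginals. Averaging the privacy inequality gives $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all joint events $E$. Therefore
$$P-Q=hQ+R_+-R_-,\qquad R_+=(P-e^\varepsilon Q)_+,\quad R_-=(e^{-\varepsilon}Q-P)_+ ,$$
where $|h|\le e^\varepsilon-1\le2\varepsilon$. We have $R_+\le P$ and $R_-\le Q$, and both measures have mass at most $\delta$.

If $R_\pm$ has mass $w>0$, Jensen's inequality and $\mathbb Ee^{\|\xi\|^2/4}\le e^d$ give
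$$\int\|\xi\|^2dR_\pm\le4w\{d+\log(1/w)\}\le4\varepsilon^2 .$$
The last step uses that the middle expression increases on $(0,1]$.

Put $m=\mathbb E(\xi\mid T)$ and $s^2=\mathbb E\|m\|^2$. Then $\int\langle\xi,m\rangle^2dQ=s^2$ and $\int\|m\|^2dR_\pm\le s^2$. By Cauchy–Schwarz,
$$s^2=\int\langle\xi,m\rangle\,d(P-Q)\le2\varepsilon s+2\varepsilon s+2\varepsilon s .$$
Hence $s\le6\varepsilon$. ∎

*Proof of Lemma 2.*

**Step 1. The bound at $C=0$.** Reveal the two coalitions' records in opposite orders, and set
$$m_i=\mathbb E(X_i\mid X_{<i},T),\qquad m_i'=\mathbb E(Y_i\mid Y_{>i},T).$$
Fix an entry $(j,h)$. Its full-data score is $S=\sum_iX_{ij}Y_{ih}$, with $\mathbb ES^2=n$. Its Fisher information in the transcript is $\mathbb E\{\mathbb E(S\mid T)^2\}$. Define
$$e_i=X_{ij}-m_{ij},\qquad f_i=Y_{ih}-m_{ih}',\qquad D=\sum_ie_if_i .$$
By (5), $\mathbb E(D\mid T)=0$, the summands of $D$ are orthogonal, and
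$$\mathbb E(e_if_iX_{lj}Y_{lh}\mid T)=\mathbb E(e_iX_{lj}\mid T)\,\mathbb E(f_iY_{lh}\mid T).$$
The first factor vanishes for $l<i$, and the second vanishes for $l>i$. For $l=i$, the product is $\mathbb E(e_i^2f_i^2\mid T)$. It follows that $\mathbb E(DS)=\mathbb ED^2=\sum_i\mathbb Ee_i^2f_i^2$.

Since $D$ is orthogonal to $\mathbb E(S\mid T)$, Bessel's inequality gives
$$\mathbb E\{\mathbb E(S\mid T)^2\}\le n-\sum_i\mathbb Ee_i^2f_i^2 .$$
Using (5) again,
$$\mathbb Ee_i^2f_i^2=\mathbb E\big[(X_{ij}^2-m_{ij}^2)(Y_{ih}^2-m_{ih}'^2)\big]\ge1-\mathbb E m_{ij}^2Y_{ih}^2-\mathbb EX_{ij}^2m_{ih}'^2 .$$
Summing over $(j,h)$ yields
$$\operatorname{tr}I_F(T;0)\le\sum_i\mathbb E\big[\|m_i\|^2\|Y_i\|^2+\|X_i\|^2\|m_i'\|^2\big].$$

By (5), $m_i=\mathbb E(X_i\mid X_{<i},\mathbf Y,T)$. Condition on $(X_{<i},\mathbf Y)$. The block of $X_i$ held by server $k$ is standard Gaussian and independent of all other data. Its channel to $T$ is a mixture of $(\varepsilon_k,\delta_k)$-DP channels, so Lemma 1 applies. Summing over $k\in I$ gives $\mathbb E(\|m_i\|^2\mid\mathbf Y)\le36B_1/n$.

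Likewise, $\mathbb E(\|m_i'\|^2\mid\mathbf X)\le36B_2/n$. Thus
$$\operatorname{tr}I_F(T;0)\le36(qB_1+pB_2). \tag{10}$$

**Step 2. Shifting to $C$.** Add to the public seed independent Gaussian pairs $(X_i'',Y_i'')$ with marginal covariances $I/2$ and cross-covariance $C$. Such pairs exist because $\|C\|_{\rm op}\le1/2$.

On inputs $(X_i',Y_i')$, run the given protocol on $(X_i'/\sqrt2+X_i'',\,Y_i'/\sqrt2+Y_i'')$. This is a protocol with the same privacy parameters. Call its transcript $T'$.

If its inputs have law $P_\Delta$, the transformed records have law $P_{C+\Delta/2}$. Since $T'$ contains the transcript of the original protocol, data processing gives $\frac14I_F(T;C)\preceq I_F(T';0)$. Apply (10) to $T'$. ∎

*Proof of Lemma 3.*

**Step 1. A latent representation.** Let $U_i,\xi_i\in\mathbb R^p$, $\zeta_i\in\mathbb R^q$ and $G\in\mathbb R^{p\times q}$ be standard Gaussian, mutually independent, and independent of $\Theta$. With $\Gamma=I-\Theta^\top\Theta\succeq\frac34I$, generate
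$$X_i=\frac{U_i+\xi_i}{\sqrt2},\qquad Y_i=\Theta^\top U_i+\Gamma^{1/2}\zeta_i,\qquad W=\Theta+\sigma G .$$
Given $\Theta$, the records have law $P_{\Theta/\sqrt2}$. The protocol sees only $\mathbf X$ and $\mathbf Y$.

Let $\mathcal H$ be the $\sigma$-field generated by $(W,\mathbf U,T)$, and define
$$\overline\Theta=\mathbb E(\Theta\mid\mathcal H),\qquad V=\mathbb E(G\mid\mathcal H)=(W-\overline\Theta)/\sigma .$$
We have $G-V=(\overline\Theta-\Theta)/\sigma$, and $T$ is $\mathcal H$-measurable. Hence
$$pq-\mathcal E/\sigma^2\le\mathbb E\|V\|_F^2\le pq. \tag{11}$$

**Step 2. Factoring the likelihood.** By (5), the law of $(\mathbf X,\mathbf Y,T)$ under $P_0$ has the form $\mu_t(dx)\mu_t'(dy)Q(dt)$. Given $(\mathbf U,\Theta)=(u,\theta)$, the matrices $\mathbf X$ and $\mathbf Y$ are independent. Let $k(x\mid u)$ and $k'(y\mid u,\theta)$ be their densities relative to standard Gaussian measure. Then $T$ has conditional $Q$-density $\alpha_t(u)\beta_t(u,\theta)$, where
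$$\alpha_t(u)=\int k(x\mid u)\,\mu_t(dx),\qquad\beta_t(u,\theta)=\int k'(y\mid u,\theta)\,\mu_t'(dy).$$

Locally uniformly in $(u,\theta)$, these kernels and their derivatives grow at most exponentially in $\|x\|$ and $\|y\|$. The measures $\mu_t$ and $\mu_t'$ average to Gaussian measures, so they have all exponential moments for $Q$-almost every $t$. Thus $\alpha_t$ and $\beta_t$ are positive and smooth, and we may differentiate under the integrals.

Put $S_i=\Gamma^{-1}(Y_i-\Theta^\top U_i)=\Gamma^{-1/2}\zeta_i$ and
$$m_i=\mathbb E(\xi_i\mid\mathbf U,\Theta,T),\qquad\nu_i=\mathbb E(S_i\mid\mathbf U,\Theta,T).$$
Since $\nabla_{u_i}\log k=\xi_i$ and $\nabla_{u_i}\log k'=\theta S_i$,
$$\nabla_{u_i}\log\alpha_T=m_i,\qquad\nabla_{u_i}\log\beta_T=\Theta\nu_i. \tag{12}$$
In particular, *$m_i$ is a function of $(\mathbf U,T)$ alone*.

Given $(\mathbf U,\Theta)$, changing one server's block of $\xi_i$ changes only that server's record. Applying Lemma 1 to each block gives $\sum_i\mathbb E\|m_i\|^2\le36B_1$.

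The blocks of $S_i$ need not be independent, so we condition further. Fix a server $k\in I'$ and condition on $\mathbf U$, $\Theta$ and all data except its record $Y_i^{(k)}$. That record is then Gaussian with precision matrix $\Omega=(\Gamma^{-1})_{kk}\preceq\frac43I$. Write it as its conditional mean plus $\Omega^{-1/2}z$, with $z$ standard Gaussian.

The corresponding block of $S_i$ is minus the gradient of the conditional log density, so it equals $\Omega^{1/2}z$. The channel from $z$ to $T$ is $(\varepsilon_k,\delta_k)$-DP. By Lemma 1 and Jensen's inequality, this block of $\nu_i$ has second moment at most $\frac43\cdot36\varepsilon_k^2$. We have shown that
$$\sum_i\mathbb E\|m_i\|^2\le36B_1,\qquad\sum_i\mathbb E\|\nu_i\|^2\le48B_2. \tag{13}$$

**Step 3. Integration by parts in the parameter.** Let $\gamma$ denote the standard Gaussian density. The joint density of $(\Theta,W,\mathbf U,T)$ is
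$$f=\pi(\theta)\,\phi_\sigma(w-\theta)\,\gamma(u)\,\alpha_t(u)\,\beta_t(u,\theta).$$
Because $\pi$ is Lipschitz and compactly supported, $\int\nabla_\theta f\,d\theta=0$. Take the inner product with $V$, which depends only on $(w,u,t)$, and integrate. Using $\nabla_\theta\log\phi_\sigma(W-\Theta)=G/\sigma$ and $\mathbb E\langle V,G\rangle=\mathbb E\|V\|_F^2$, we obtain
$$\frac1\sigma\mathbb E\|V\|_F^2=-\mathbb E\langle V,\nabla\log\pi(\Theta)\rangle-\mathbb E\langle V,\nabla_\theta\log\beta_T\rangle. \tag{14}$$
By (11) and Cauchy–Schwarz, the first term on the right is at most $\sqrt{pq\,J(\pi)}$.

**Step 4. Integration by parts in the latent data.** Let $\varphi_\theta(u,y)=\gamma(u)\gamma(y)k'(y\mid u,\theta)$ be the Lebesgue density of $(\mathbf U,\mathbf Y)$ given $\Theta=\theta$. The rows have identity marginal covariances and cross-covariance $\theta$. Plackett's identity [Plackett, 1954] states that
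$$\partial_{\theta_{jh}}\varphi_\theta=\sum_i\partial_{u_{ij}}\partial_{y_{ih}}\varphi_\theta=-\sum_i\partial_{u_{ij}}(S_{ih}\varphi_\theta).$$
Dividing by $\gamma(y)$ and integrating against $\mu_t'(dy)$ gives
$$\gamma(u)\,\partial_{\theta_{jh}}\beta_t=-\sum_i\partial_{u_{ij}}\{\gamma(u)\beta_t\nu_{ih}\}.$$
Substitute this into the last term of (14), and move each $u$-derivative onto $\alpha_tV_{jh}$. By (12),
$$\mathbb E\langle V,\nabla_\theta\log\beta_T\rangle=\sum_i\mathbb E(m_i^\top V\nu_i)+\sum_i\mathbb E\langle D_i,\nu_i\rangle,\qquad (D_i)_h=\sum_j\partial_{u_{ij}}V_{jh}. \tag{15}$$

To compute $D_i$, note that the posterior density of $\Theta$ given $\mathcal H$ is proportional to $\pi(\theta)\phi_\sigma(w-\theta)\beta_t(u,\theta)$. The factor $\alpha_t$ cancels. Differentiating the posterior mean and using (12) gives
$$\partial_{u_{ij}}V_{jh}=-\frac1\sigma\mathbb E\big[(\Theta-\overline\Theta)_{jh}(\Theta\nu_i)_j\mid\mathcal H\big],\qquad D_i=-\frac1\sigma\mathbb E\big[(\Theta-\overline\Theta)^\top\Theta\nu_i\mid\mathcal H\big]. \tag{16}$$

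There are no boundary terms in (15). Indeed, $V$, $m_i$, $\nu_i$ and $\partial_{u_{ij}}(\gamma\beta_t\nu_{ih})/(\gamma\beta_t)$ are conditional expectations of polynomials in Gaussian variables with bounded coefficients. They have moments of all orders, and by (16) so does $\partial_{u_{ij}}V_{jh}$. Hence $V_{jh}\nu_{ih}f$ and each term of its $u_{ij}$-derivative are integrable, and that derivative integrates to zero.

**Step 5. Bounding the two sums.** Since $m_i$ is $\mathcal H$-measurable,
$$V^\top m_i=\mathbb E(G^\top m_i\mid\mathcal H).$$
The matrix $G$ is independent of $(\mathbf U,T)$, and hence of $m_i$. By Jensen's inequality,
$$\mathbb E\|V^\top m_i\|^2\le\mathbb E\|G^\top m_i\|^2=q\,\mathbb E\|m_i\|^2 .$$
No factor of $p$ appears here, however adaptively the protocol has produced $m_i$. By (13) and Cauchy–Schwarz,
$$\Big|\sum_i\mathbb E(m_i^\top V\nu_i)\Big|\le\sqrt{36\cdot48\,qB_1B_2}\le42\sqrt{qB_1B_2}.$$

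Both $\Theta$ and $\overline\Theta$ have operator norm at most $1/2$, so $\|(\Theta-\overline\Theta)^\top\Theta\|_{\rm op}\le1/2$. By (16), $\mathbb E\|D_i\|^2\le\mathbb E\|\nu_i\|^2/(4\sigma^2)$. Therefore
$$\Big|\sum_i\mathbb E\langle D_i,\nu_i\rangle\Big|\le\frac1{2\sigma}\sum_i\mathbb E\|\nu_i\|^2\le\frac{24B_2}\sigma .$$
Inserting these bounds into (14) and (15), and using (11), proves (6). ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.3.* Constants in this proof may depend on the model constants. Put $s=\sigma_{\max}$, and let $r,b>0$ be sufficiently small constants. We embed two cross-covariance problems in the regression model. Both embeddings act record by record, so they preserve privacy.

First let $(Z,y)\sim P_\theta$, with $\theta\in\mathbb R^{d_Z}$ and $\|\theta\|\le r$. Server 1 holds $y$, sets $Y=sy$, and generates an independent standard Gaussian $X$. Then $\beta_X=0$, $\beta_Z=s\theta$, and the noise variance is $s^2(1-\|\theta\|^2)$. This law belongs to the model for small $r$. Whichever server has the larger budget per feature, Theorem 3.1 bounds the risk below by a constant times
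$$1\wedge\Big(\frac{d_Z}{B_1}+\frac{d_Z^2}{B_1B_2}\Big)\wedge\Big(\frac{d_Z^2}{B_2}+\frac{d_Z^3}{B_1B_2}\Big). \tag{17}$$

Next let $(X,z)\sim P_\theta$, with $\theta\in\mathbb R^{d_X}$ and $\|\theta\|\le r$, where server 2 holds $z$. For each record, draw a public $g\sim N(0,1)$. Set $Y=sg$ and $Z_1=bg+\sqrt{1-b^2}\,z$, and fill the other coordinates of $Z$ with independent standard normals. With $v=1-(1-b^2)\|\theta\|^2$, Gaussian conditioning gives
$$\beta_X=-sb\sqrt{1-b^2}\,\frac{\theta}{v},\qquad\beta_Z=\frac{sb}{v}e_1,\qquad\text{noise variance }s^2\Big(1-\frac{b^2}v\Big).$$
The covariates have covariance eigenvalues in $[1-r,1+r]$. For small $r$ and $b$, this law also belongs to the model.

The map $\theta\mapsto\theta/v$ has a symmetric Jacobian that is at least $I$, so it does not decrease distances on the ball. Projecting $\widehat\beta_X$ onto the set of possible values of $\beta_X$ and inverting gives $\widehat\theta$ with $\|\widehat\theta-\theta\|\lesssim\|\widehat\beta_X-\beta_X\|$. Theorem 3.1 now gives the lower bound
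$$1\wedge\Big(\frac{d_X}{B_2}+\frac{d_X^2}{B_1B_2}\Big)\wedge\Big(\frac{d_X^2}{B_1}+\frac{d_X^3}{B_1B_2}\Big), \tag{18}$$
up to a constant.

The sum of (17) and (18) is at least $1\wedge H_0\wedge H_1\wedge H_2\wedge H_3$, where
$$H_3=\frac{d_X^2}{B_1}+\frac{d_Z^2}{B_2}+\frac{d_X^3+d_Z^3}{B_1B_2}.$$
If $d_X\ge d_Z$, then $H_1\le2H_3$. Otherwise $H_2\le2H_3$. So $H_3$ can be dropped at the cost of a factor of 2. ∎

*Proof of Corollary 1.4.* The lower bound follows from Theorem 3.1 and $\|M\|_F^2\le(p\wedge q)\|M\|_{\rm op}^2$. For the upper bound, note that
$$\frac{\mathcal R}{p\wedge q}=1\wedge(p\vee q)\Big(\frac1{a_1}+\frac p{a_1a_2}\Big).$$
If $p+q>n$, this is at least $1/2$, and the zero estimator suffices.

Otherwise, run the protocol of Section 2.2 with $A=\{1,2\}$, and take a nearest point in operator norm in the ball of radius 2. This makes the loss bounded and at most doubles the error. Some coordinate is clipped with probability at most $n^{-2}$.

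When no clipping occurs, the error before projection is a sum of three matrices. The standard operator norm bounds for matrices with independent sub-Gaussian rows [Vershynin, 2018, Chapter 4] control their expected squared norms:

- The error of the sample cross-covariance contributes $O((p+q)/n)$.
- The matrix $n^{-1}\mathbf N^\top\mathbf Y$, where $\mathbf N$ is the noise of server 1, contributes $O(\omega_1^2(p+q)\,\mathbb E\|\mathbf Y\|_{\rm op}^2/n^2)=O(\Lambda(p+q)/a_1)$.
- The noise of server 2 contributes $O(p+q)$ times its expected entry variance, which is $O(\log(2n)\Lambda^2p/(a_1a_2))$.

Summing the three terms proves the claim. ∎
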